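\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,bm,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\II}[1]{\mathbb{I}\left\{#1\right\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bl}{\bm{\ell}}
\newcommand{\bL}{\bm{L}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}

\title{Optimal Tail Bounds for Prediction by Random-Walk Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that, with probability at least $1-\delta$, both the regret and the number of switches of the random-walk forecaster of Devroye, Lugosi and Neu are $O(\sqrt{n\log(N/\delta)})$ after $n$ rounds with $N$ experts. The forecaster is unchanged and knows neither $n$ nor $\delta$. The best earlier guarantee for any forecaster, due to Altschuler and Talwar, is $O(\sqrt{n\log N\log(1/\delta)})$ and requires tuning to $\delta$. The proof reads the random walks backwards in time. As a consequence we determine, up to universal constants, the minimax high-probability regret under every switching cost $c\ge1$ and every switching budget. We also give an extension to online combinatorial optimization that uses one call to an optimization oracle per round.
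\end{abstract}

\begin{IEEEkeywords}
Online learning, Follow the Perturbed Leader, Switching costs, Concentration, Time reversal
\end{IEEEkeywords}

\section{Preliminaries}

We consider prediction with expert advice against an oblivious adversary \cite{CL06}. There are $N\ge 2$ actions, and losses $\ell_{i,t}\in[0,1]$ are fixed before play begins. In round $t=1,\dots,n$ the forecaster picks an action $I_t$, using the earlier losses and its own random bits. It pays $\ell_{I_t,t}$ and then sees the vector $\bl_t=(\ell_{1,t},\dots,\ell_{N,t})$. With $L_{i,t}=\sum_{s\le t}\ell_{i,s}$, the {\sl regret} and the {\sl number of switches} are
\[
R_n=\sum_{t=1}^n\ell_{I_t,t}-\min_i L_{i,n},
\qquad
C_n=\sum_{t=2}^n\II{I_t\ne I_{t-1}}.
\]
Logarithms are natural, and $\delta\in(0,1)$ denotes a failure probability.

When switching is free, exponential weighting with a fresh draw in every round has regret $O(\sqrt{n\log(N/\delta)})$ with probability $1-\delta$ \cite{CL06}. The independence that makes its regret concentrate can also make it switch a linear number of times. Three well-known forecasters keep both $\E R_n$ and $\E C_n$ of order $\sqrt{n\log N}$: the perturbed leader of Kalai and Vempala \cite{KV05} with a single perturbation, the Shrinking Dartboard of Geulen, V\"ocking and Winkler \cite{GVW10}, and the random-walk forecaster of Devroye, Lugosi and Neu \cite{DLN13,DLN15}. For the last of these, the main theorem of \cite{DLN13} states that
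\begin{equation}\label{eq:old}
\E R_n\le 2\,\E C_n\le 8\sqrt{2n\log N}+16\log n+16 .
\end{equation}
That paper leaves the upper tails of $R_n$ and $C_n$ as an open problem.

The closest later work is by Altschuler and Talwar \cite{AT18}. They show that the first two forecasters do not have sub-Gaussian tails. They also construct, for each given $\delta<1/2$, a forecaster such that with probability at least $1-\delta$,
\begin{equation}\label{eq:AT}
\max\{R_n,C_n\}=O\left(\sqrt{n\log N\,\log(1/\delta)}\right).
\end{equation}
Their forecaster restarts a base algorithm each time it has used a quota of switches that depends on $n$ and $\delta$. They leave the tails of the random-walk forecaster itself unresolved, and they ask whether any single forecaster can serve all $\delta$. To our knowledge, \eqref{eq:AT} is the best bound known.

We answer both questions and replace the product of logarithms in \eqref{eq:AT} by their sum. Theorem~\ref{th:main} shows that the original random-walk forecaster satisfies, for every $n$ and $\delta$, with probability at least $1-\delta$,
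\begin{equation}\label{eq:new}
\max\{R_n,C_n\}\le 19\sqrt{n\log(N/\delta)} .
\end{equation}
At $\delta=1/N$, for example, the order drops from $\sqrt n\log N$ to $\sqrt{n\log N}$. In Section~\ref{sec:cost} we show that the order in \eqref{eq:new} is optimal, and we close the gaps in the high-probability bounds of \cite{AT18} for switching costs and switching budgets. Section~\ref{sec:comb} treats combinatorial action sets.

\section{The algorithm}

For $\by\in\R^N$, say that action $i$ {\sl precedes} action $j$ at $\by$ if $y_i<y_j$, or if $y_i=y_j$ and $i<j$. The {\sl leader} at $\by$ is the action that precedes all others. Algorithm~\ref{alg:rw} is the forecaster of \cite{DLN13}, with ties resolved by this rule. Other rules affect only the constants, as we show at the end of Section~\ref{sec:bounds}.

\begin{algorithm}
{\bfseries Start} with $\bL_0=\bZ_0=\bm0\in\R^N$.\\
{\bfseries In round $t=1,2,\dots$}
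\begin{enumerate}
\item Draw $\bX_t$ uniformly from $\{-\frac12,\frac12\}^N$, independently of the past, and put $\bZ_t=\bZ_{t-1}+\bX_t$.
\item Play the leader $I_t$ at $\bY_t=\bL_{t-1}+\bZ_t$.
\item Receive $\bl_t$ and put $\bL_t=\bL_{t-1}+\bl_t$.
\end{enumerate}
\caption{The random-walk forecaster.}
\label{alg:rw}
\end{algorithm}

Our analysis is built on the quantity
\[
G_n=-\sum_{t=1}^nX_{I_t,t},
\]
which we call the {\sl look-ahead gain}. The action $I_t$ is chosen after $\bX_t$ is seen, so it tends to be an action whose walk has just stepped down. This bias is substantial whenever the lead is contested, and for that reason $G_n$ controls the number of switches.

In forward time the bias depends on the losses in a complicated way. In reversed time it is simple. The action $I_t$ is a function of $\bZ_t$ alone, and given $\bZ_t,\bZ_{t+1},\dots$, the step $\bX_t$ has mean $\bZ_t/t$. Whatever the losses are, the backward bias is therefore at most $\max_i(-Z_{i,t})/t$, which is of order $\sqrt{(\log N)/t}$.

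Comparing forward and backward martingales is a classical device of stochastic analysis. It underlies the crossing estimate of Lyons and Zheng \cite{LZ88} and the treatment of local time as a quadratic covariation by F\"ollmer, Protter and Shiryaev \cite{FPS95}. We use a discrete version of this idea and need none of those results.

\section{Performance bounds}\label{sec:bounds}

Our main result is the following.

\begin{theorem}\label{th:main}
For every $n\ge1$, $N\ge2$ and every loss sequence, Algorithm~\ref{alg:rw} satisfies
\[
\E C_n\le3\sqrt{2n\log N}\qquad\text{and}\qquad \E R_n\le4\sqrt{2n\log N}.
\]
Moreover, for every $\delta\in(0,1)$, each of the inequalities
\begin{align*}
C_n&\le3\sqrt{2n\log N}+7\sqrt{2n\log(1/\delta)},\\
R_n&\le4\sqrt{2n\log N}+9\sqrt{2n\log(1/\delta)}
\end{align*}
holds with probability at least $1-\delta$.
\end{theorem}

\noindent{\bf Remark.}
The deviation terms do not involve $N$. Applying the theorem with $\delta/2$ gives \eqref{eq:new}, since $13\sqrt2<19$. The bound on $\E R_n$ halves the leading constant of \eqref{eq:old} and has no lower-order terms. We do not claim that the constants are optimal.

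\medskip
For a random variable $Y$ and $\sigma>0$, write $Y\preceq(\mu,\sigma)$ if
\[
\log\E e^{\lambda Y}\le\lambda\mu+\lambda^2\sigma^2/2\qquad\text{for all }\lambda\ge0 .
\]
We use three standard facts, none of which requires independence.
\begin{itemize}
\item[(P1)] If $Y\preceq(\mu,\sigma)$, then $\E Y\le\mu$ and $\mathbb{P}\bigl[Y>\mu+\sigma\sqrt{2\log(1/\delta)}\bigr]\le\delta$.
\item[(P2)] If $Y_j\preceq(\mu_j,\sigma_j)$ and $c_j>0$, then $\sum_jc_jY_j\preceq(\sum_jc_j\mu_j,\sum_jc_j\sigma_j)$.
\item[(P3)] If $Y_1,\dots,Y_N\preceq(0,\sigma)$, then $\max_iY_i\preceq(\sigma\sqrt{2\log N},\sigma)$.
\end{itemize}
Fact (P1) follows from Jensen's inequality and Chernoff's bound. Fact (P2) is H\"older's inequality with exponents $\sum_kc_k\sigma_k/(c_j\sigma_j)$. For (P3), the convex function $\psi(\lambda)=\log\E e^{\lambda\max_iY_i}$ vanishes at zero and is at most $\log N+\lambda^2\sigma^2/2$. This gives the claim for $\lambda\ge\lambda_0=\sqrt{2\log N}/\sigma$. For $\lambda<\lambda_0$, convexity gives $\psi(\lambda)\le\lambda\psi(\lambda_0)/\lambda_0\le\lambda\sigma\sqrt{2\log N}$.

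We also use Hoeffding's lemma \cite{BLM13}: if $\E Y\le0$ and $Y$ takes values in an interval of length $r$, then $Y\preceq(0,r/2)$.

We first reduce the regret to $C_n$ and $G_n$, then reduce $C_n$ to $G_n$, and finally bound $G_n$. Let $\chi_t=\II{I_t\ne I_{t-1}}$ for $t\ge2$, let $\chi_1=0$, and let $\F_t=\sigma(\bX_1,\dots,\bX_t)$.

\subsection{Regret and number of switches}

The first lemma is the be-the-leader argument of \cite{KV05}, in a form close to \cite[Lemma~1]{DLN13}. Fix an action $i^*$ minimizing $L_{i,n}$, and note that $i^*$ is not random.

\begin{lemma}\label{lem:btl}
$R_n\le C_n+G_n+Z_{i^*,n}+1$.
\end{lemma}

\begin{IEEEproof}
Put $\bY_0=\bl_0=\bm0$. Since $I_t$ minimizes $Y_{i,t}$,
\[
\min_iY_{i,t}-\min_iY_{i,t-1}\ge Y_{I_t,t}-Y_{I_t,t-1}=\ell_{I_t,t-1}+X_{I_t,t}.
\]
Summing over $t\le n$ gives
\[
\sum_{t=2}^n\ell_{I_t,t-1}-G_n\le\min_iY_{i,n}\le L_{i^*,n}+Z_{i^*,n}.
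\]
To conclude, use $\ell_{I_{t-1},t-1}\le\ell_{I_t,t-1}+\chi_t$ for $2\le t\le n$, and $\ell_{I_n,n}\le1$.
\end{IEEEproof}

\subsection{Bounding the number of switches}

\begin{lemma}\label{lem:forward}
$C_n-3G_n\preceq(0,2\sqrt n)$.
\end{lemma}

\begin{IEEEproof}
Condition on $\F_{t-1}$. Let $J$ be the leader at $\bW_t=\bL_{t-1}+\bZ_{t-1}$, so that $\bY_t=\bW_t+\bX_t$. Call $i\ne J$ a {\sl rival} if $i$ would precede $J$ after the $i$th coordinate of $\bW_t$ is lowered by $1$. Let $k$ be the number of rivals. (The rivals play the role of the lead pack of \cite{DLN13}.)

An action $i$ precedes $J$ at $\bY_t$ exactly when $i$ is a rival, $X_{i,t}=-1/2$ and $X_{J,t}=1/2$. Consequently
\[
\II{I_t\ne J}=X_{J,t}-X_{I_t,t}.
\]
The variable $X_{J,t}$ has conditional mean zero, so
\begin{equation}\label{eq:p}
p:=\E[-X_{I_t,t}\mid\F_{t-1}]=\PP{I_t\ne J\mid\F_{t-1}}=\tfrac12\left(1-2^{-k}\right).
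\end{equation}

We claim that $\E[\chi_t\mid\F_{t-1}]\le3p$. This is clear for $t=1$. If $t\ge2$ and $I_{t-1}=J$, the left side equals $p$. Suppose then that $I_{t-1}=i\ne J$. The action $i$ precedes $J$ at $\bY_{t-1}$, and $\bW_t=\bY_{t-1}+\bl_{t-1}$ gives
\[
(W_{i,t}-1)-W_{J,t}\le Y_{i,t-1}-Y_{J,t-1}.
\]
Hence $i$ is a rival. If $k=1$, then $p=1/4$ and $I_t=i$ with probability $1/4$, so a switch has probability $3/4=3p$. If $k\ge2$, then $3p\ge9/8>1$. This proves the claim.

Thus the $\F_t$-measurable variable $\chi_t+3X_{I_t,t}$ has nonpositive mean given $\F_{t-1}$. It lies in $[-3/2,5/2]$, so by Hoeffding's lemma its conditional moment generating function is at most $e^{2\lambda^2}$ for $\lambda\ge0$. These variables sum to $C_n-3G_n$, and successive conditioning gives $\E e^{\lambda(C_n-3G_n)}\le e^{2n\lambda^2}$.
\end{IEEEproof}

\subsection{Reversing time}

The next lemma is the key step.

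\begin{lemma}\label{lem:backward}
$G_n\preceq\left(\sqrt{2n\log N}-\frac12,\ \frac32\sqrt n\right)$.
\end{lemma}

\begin{IEEEproof}
Let $\G_t=\sigma(\bZ_t,\bX_{t+1},\dots,\bX_n)$ and define
\[
\xi_t=\frac{Z_{I_t,t}}t-X_{I_t,t},\qquad M_t=\max_i(-Z_{i,t}).
\]
Then
\begin{equation}\label{eq:split}
G_n\le\sum_{t=1}^n\xi_t+\sum_{t=1}^n\frac{M_t}t .
\end{equation}

Given $\G_t$, the vectors $\bX_1,\dots,\bX_t$ are exchangeable and sum to $\bZ_t$, so $\E[\bX_t\mid\G_t]=\bZ_t/t$. The losses are deterministic, so $I_t$ is $\G_t$-measurable. Given $\G_t$, the variable $\xi_t$ therefore has mean zero and lies in an interval of length $1$. Hoeffding's lemma gives $\E[e^{\lambda\xi_t}\mid\G_t]\le e^{\lambda^2/8}$. Since $\xi_{t+1},\dots,\xi_n$ are $\G_t$-measurable,
\[
\E e^{\lambda(\xi_t+\dots+\xi_n)}\le e^{\lambda^2/8}\,\E e^{\lambda(\xi_{t+1}+\dots+\xi_n)}.
\]
Applying this for $t=1,\dots,n$ yields $\sum_t\xi_t\preceq(0,\sqrt n/2)$.

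Next, $-Z_{i,t}\preceq(0,\sqrt t/2)$ for each $i$, so $M_t\preceq(\sqrt{(t\log N)/2},\sqrt t/2)$ by (P3). By (P2) and $\sum_{t\le n}t^{-1/2}\le2\sqrt n-1$,
\[
\sum_{t=1}^n\frac{M_t}t\preceq\left(\sqrt{2n\log N}-\sqrt{(\log N)/2},\ \sqrt n\right).
\]
As $\sqrt{(\log2)/2}>1/2$, the lemma follows from \eqref{eq:split} and (P2).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
We have $C_n=(C_n-3G_n)+3G_n$ and, by Lemma~\ref{lem:btl},
\[
R_n\le(C_n-3G_n)+4G_n+Z_{i^*,n}+1 .
\]
Also $Z_{i^*,n}\preceq(0,\sqrt n/2)$. Lemmas~\ref{lem:forward} and~\ref{lem:backward} and (P2) give
\[
C_n\preceq\left(3\sqrt{2n\log N},\ \tfrac{13}2\sqrt n\right),\qquad
R_n\preceq\left(4\sqrt{2n\log N},\ \tfrac{17}2\sqrt n\right).
\]
All four claims follow from (P1).
\end{IEEEproof}

\medskip
\noindent{\bf Remark (ties).}
Suppose that $I_t$ is an arbitrary $\F_t$-measurable minimizer of $Y_{i,t}$. Let $I_t^+$ and $I_t^-$ be the minimizers of smallest and largest index. By symmetry, \eqref{eq:p} and Lemma~\ref{lem:backward} apply to both. Let $\beta_t$ indicate that the two smallest coordinates of $\bW_t$ differ by at most $1$, so that $\chi_t\le\beta_t$. When $\beta_t=1$, there is a rival under at least one of the two orders. Hence $\beta_t+4X_{I_t^+,t}+4X_{I_t^-,t}\in[-4,5]$ has nonpositive mean given $\F_{t-1}$, and as above $C_n\preceq(8\sqrt{2n\log N},17\sqrt n)$. Lemma~\ref{lem:btl} holds for any minimizers, and
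\[
G_n\le C_n+\tfrac12-\sum_{t=2}^nX_{I_{t-1},t},\qquad\text{where}\quad -\sum_{t=2}^nX_{I_{t-1},t}\preceq(0,\sqrt n/2).
\]
So \eqref{eq:new} holds with a larger universal constant.

\section{Switching costs and switching budgets}\label{sec:cost}

Following \cite{AT18}, we consider two ways of limiting switches. In the first, each switch costs $c\ge1$. In the second, switches are free but at most $B\ge1$ are allowed. The high-probability bounds of \cite{AT18} are $O(\sqrt{cn\log N\log(1/\delta)})$ for the first problem and
\[
O\left(\Bigl(\sqrt{n\log N}+\frac{n\log N}B\Bigr)\log\frac1\delta\right)
\]
for the second.

Let $q_\delta(Y)=\inf\{x:\PP{Y>x}\le\delta\}$ and define the minimax quantiles
\[
V_{\rm cost}=\inf\,\sup\,q_\delta(R_n+cC_n),\qquad V_{\rm budget}=\inf_{C_n\le B}\,\sup\,q_\delta(R_n).
\]
The suprema are over loss sequences. The infima are over randomized forecasters, which may know all parameters. In the second infimum, $C_n\le B$ must hold on every run.

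\begin{theorem}\label{th:minimax}
Let $n\ge1$, $N\ge2$, $c\ge1$, $B\ge1$, $0<\delta\le1/16$ and $\Lambda=\log(N/\delta)$. Then, up to universal constant factors,
\[
V_{\rm cost}\asymp\min\left\{n,\sqrt{cn\Lambda}\right\},\qquad
V_{\rm budget}\asymp\min\left\{n,\ \sqrt{n\Lambda}+\frac{n\Lambda}B\right\}.
\]
The first rate is attained by a forecaster that depends on neither $n$ nor $\delta$.
\end{theorem}

The case $B=n$ shows that, for $\delta\le1/16$ and $\Lambda\le n$, the order of the regret in \eqref{eq:new} cannot be improved even with unlimited switching. The lower bounds use standard constructions and are proved in the appendix. The upper bounds combine Theorem~\ref{th:main} with the usual grouping of rounds into blocks \cite{ADT12,AT18}.

\begin{IEEEproof}[Proof of the upper bounds]
Group the rounds into blocks of length $b$, the last one possibly incomplete. Run Algorithm~\ref{alg:rw} with one step per block, on the block losses divided by $b$. If $b\le n$, there are $\lceil n/b\rceil\le2n/b$ blocks. By \eqref{eq:new}, with probability at least $1-\delta$,
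\begin{equation}\label{eq:block}
C_n\le19\sqrt{2n\Lambda/b}\qquad\text{and}\qquad R_n\le19\sqrt{2bn\Lambda}.
\end{equation}

For switching cost $c$, take $b=\lceil c\rceil$. If $b\le n$, then \eqref{eq:block} gives $R_n+cC_n\le76\sqrt{cn\Lambda}$, and $R_n+cC_n\le2n$ holds on every run. If $b>n$, there are no switches and $R_n\le n\le\sqrt{cn\Lambda}$.

For budget $B$, take $b=\lceil722\,n\Lambda/B^2\rceil$ and refuse any switch that would exceed the budget. If $b\le n$, then on the event \eqref{eq:block} no switch is refused, and $R_n\le19\sqrt{2n\Lambda}+722\,n\Lambda/B$. If $b>n$, then $B<27\sqrt\Lambda\le27\Lambda$, so $R_n\le n\le27n\Lambda/B$. In both cases $R_n\le n$ as well.
\end{IEEEproof}

\section{Online combinatorial optimization}\label{sec:comb}

Now the actions form a set $\Sw\subset\{0,1\}^d$ of $N\ge2$ vectors, each with exactly $m$ ones. Thus $\log N\le m\log(ed/m)$. The adversary fixes $\bl_1,\dots,\bl_n\in[0,1]^d$, and playing $\bV_t\in\Sw$ costs $\bV_t^\top\bl_t$. We write $\bL_t=\sum_{s\le t}\bl_s$, and $R_n$ and $C_n$ have their earlier meanings. The forecaster accesses $\Sw$ only through an oracle returning the leader
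\[
\bv(\by)=\arg\min_{\bu\in\Sw}\bu^\top\by\qquad(\by\in\R^d),
\]
with ties resolved by a fixed order.

For a Gaussian random walk, \cite[Theorem~2]{DLN13} gives expected regret of order $m\sqrt{dn}$ up to logarithms, and $O(m(\log d)^{5/2}\sqrt n)$ expected switches; see also \cite{DLN15}. The restarts of \cite{AT18} apply in this setting too. They again need $\delta$ in advance and multiply the bound on the switches by a factor of order $\sqrt{\log(1/\delta)}$. Expected regret $O(m^{3/2}\sqrt{n\log d})$ is known for perturbed leaders \cite{NB13,CH15}. A natural benchmark is the Shrinking Dartboard, which has expected regret $O(m\sqrt{n\log N})$ and $O(\sqrt{n\log N})$ expected switches, but which must sample from exponential weights on $\Sw$.

We reach this benchmark with high probability by letting the walk move only once every $m$ rounds. Let $\bX_1,\bX_2,\dots$ be independent $\mathcal N(\bm0,m^2I_d)$ vectors and $\bZ_k=\bX_1+\dots+\bX_k$. The forecaster plays
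\[
\bV_t=\bv\left(\bL_{t-1}+\bZ_{\lceil t/m\rceil}\right).
\]
Put $K=\lceil n/m\rceil$ and $\bar n=mK<n+m$.

\begin{theorem}\label{th:comb}
For every loss sequence,
\[
\E C_n\le8\sqrt{2\bar n\log N}\qquad\text{and}\qquad\E R_n\le10\,m\sqrt{2\bar n\log N}.
\]
There is a universal constant $\kappa$ such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\max\left\{C_n,\frac{R_n}m\right\}\le\kappa\left(\sqrt{\bar n\log\frac N\delta}+\left(m+\sqrt{m\log N}\right)\log\frac2\delta\right).
\]
\end{theorem}

The last term does not grow with $n$, and we do not know whether it can be removed. In contrast with Theorem~\ref{th:minimax}, we make no claim of minimax optimality here. Without limits on switching, smaller expected regret is possible \cite{KWK10}.

For the proof, let $\bX\sim\mathcal N(\bm0,m^2I_d)$ and define
\[
D(\by,\bx)=\bigl(\bv(\by)-\bv(\by+\bx)\bigr)^\top\bx,\qquad
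h(\by)=\E D(\by,\bX)=-\E\bigl[\bv(\by+\bX)^\top\bX\bigr].
\]
The function $h$ is continuous, being a convolution of a bounded function with an integrable one. Up to scaling, it is the trace of the Hessian that appears in the smoothing analyses \cite{ALST14,CH15}. The next lemma takes the place of Lemma~\ref{lem:forward}. Its second part is an infinitesimal form of the Gaussian shift argument of \cite{DLN13}.

\begin{lemma}\label{lem:onestep}
The function $D$ is nonnegative. For all $\by\in\R^d$ and $\bl\in[0,1]^d$,
\begin{align}
\PP{\bv(\by+\bX)\ne\bv(\by)}&\le\frac3m\,h(\by),\label{eq:noise}\\
\PP{\bv(\by+\bl+\bX)\ne\bv(\by+\bX)}&\le\frac1{m^2}\int_0^1h(\by+s\bl)\,ds.\label{eq:loss}
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $\bu_0=\bv(\by)$ and $\gamma(\bu)=(\bu-\bu_0)^\top\by\ge0$. The optimality of $\bv(\by+\bx)$ gives, for every $\bu\in\Sw$,
\begin{equation}\label{eq:gap}
D(\by,\bx)\ge(\bu_0-\bu)^\top\bx+\gamma(\bv(\by+\bx))-\gamma(\bu).
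\end{equation}
Taking $\bu=\bu_0$ shows that $D(\by,\bx)\ge\gamma(\bv(\by+\bx))\ge0$.

If $\gamma(\bu)>m/3$ for all $\bu\ne\bu_0$, then a change of leader forces $D(\by,\bX)>m/3$, and \eqref{eq:noise} is Markov's inequality. Otherwise pick $\bu\ne\bu_0$ with $\gamma(\bu)\le m/3$. The two vectors differ in at least two coordinates, so $\zeta=(\bu_0-\bu)^\top\bX$ is centered normal with variance at least $2m^2$. By \eqref{eq:gap} and $D\ge0$,
\[
h(\by)\ge\E\bigl[(\zeta-m/3)\II{\zeta>0}\bigr]\ge\frac m{\sqrt\pi}-\frac m6>\frac m3 ,
\]
and \eqref{eq:noise} holds because its right side exceeds $1$.

For \eqref{eq:loss}, fix $\epsilon>0$. Let $A_{\bu}$ be the event that $\bu$ is the unique minimizer at $\by+\bX+\epsilon\bu$. On $A_{\bu}$, for all $\bu'\in\Sw\setminus\{\bu\}$ and all $\bl'\in[0,1]^d$,
\[
(\bu'-\bu)^\top(\by+\bX)>\epsilon(\bu-\bu')^\top\bu\ge\epsilon(\bu-\bu')^\top\bl'.
\]
Taking $\bl'=\bm0$ and $\bl'=\bl$ shows that $\bv(\by+\bX)=\bv(\by+\epsilon\bl+\bX)=\bu$ on $A_{\bu}$. In particular, the events $A_{\bu}$ are disjoint. Ties have probability zero, so shifting the Gaussian density by $\epsilon\bu$ gives
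\[
\PP{A_{\bu}}=\E\left[\II{\bv(\by+\bX)=\bu}\exp\left(\frac{\epsilon\,\bu^\top\bX}{m^2}-\frac{\epsilon^2}{2m}\right)\right].
\]
Summing over $\bu$ and using $e^z\ge1+z$, we obtain
\[
\PP{\bv(\by+\epsilon\bl+\bX)\ne\bv(\by+\bX)}\le1-\sum_{\bu}\PP{A_{\bu}}\le\frac{\epsilon\,h(\by)}{m^2}+\frac{\epsilon^2}{2m}.
\]
Apply this with $\epsilon=1/j$ at the points $\by+(i/j)\bl$ for $0\le i<j$, take a union bound, and let $j\to\infty$.
\end{IEEEproof}

We next adapt the time reversal. Write $\mu=\sqrt{2\bar n\log N}$ and $w=\sqrt{2m\log N}$. For a deterministic sequence $\ba=(\ba_1,\dots,\ba_K)$ in $\R^d$, let
\[
G(\ba)=-\sum_{k=1}^K\bv(\ba_k+\bZ_k)^\top\bX_k,\qquad H(\ba)=\frac1m\sum_{k=1}^Kh(\ba_k+\bZ_{k-1}).
\]

\begin{lemma}\label{lem:gauss}
For every such $\ba$, we have $G(\ba)\preceq(2m\mu,3m\sqrt{\bar n})$, $\E H(\ba)\le2\mu$, and
\[
\log\E e^{\lambda H(\ba)}\le4\lambda\mu+72\lambda^2\bar n\qquad\text{for }0\le\lambda\le\frac1{8w}.
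\]
\end{lemma}

\begin{IEEEproof}
Given $\bZ_k,\bX_{k+1},\dots,\bX_K$, the vector $\bX_k$ is normal with mean $\bZ_k/k$ and covariance $m^2(1-1/k)I_d$. So $\xi_k=\bv(\ba_k+\bZ_k)^\top(\bZ_k/k-\bX_k)$ is conditionally centered normal with variance at most $m^3$. As in Lemma~\ref{lem:backward}, $\sum_k\xi_k\preceq(0,m\sqrt{\bar n})$. By (P3),
\[
M_k=\max_{\bu\in\Sw}(-\bu^\top\bZ_k)\preceq\left(\sqrt{2m^3k\log N},\sqrt{m^3k}\right).
\]
Since $G(\ba)\le\sum_k\xi_k+\sum_kM_k/k$, the first claim follows from (P2).

Let $D_k=D(\ba_k+\bZ_{k-1},\bX_k)/m$ and $\Delta=\sum_kD_k$. Write $\E_k$ for expectation given $\bX_1,\dots,\bX_{k-1}$, so that $H(\ba)=\sum_k\E_kD_k$. We have
\[
m\Delta=G(\ba)+\sum_{k=1}^K\bv(\ba_k+\bZ_{k-1})^\top\bX_k .
\]
Each term of the last sum is $\mathcal N(0,m^3)$ given the past. Therefore $\Delta\preceq(2\mu,4\sqrt{\bar n})$, and $\E H(\ba)=\E\Delta\le2\mu$.

To pass from $\Delta$ to $H(\ba)$ we need a second moment bound. Note that
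\[
0\le D_k\le T_k:=\max_{\bu\in\Sw}\bigl(\bv(\ba_k+\bZ_{k-1})-\bu\bigr)^\top\bX_k/m .
\]
By (P1) and (P3), $\E_kT_k\le w$. Given the past, $T_k$ is a $\sqrt{2m}$-Lipschitz function of the standard normal vector $\bX_k/m$. By the Gaussian Poincar\'e inequality \cite{BLM13}, the variance of such a function is at most the square of its Lipschitz constant. Hence
\[
\E_kD_k^2\le\E_k[D_kT_k]\le w\,\E_kD_k+\E_k[D_k(T_k-\E_kT_k)]\le w\,\E_kD_k+\tfrac12\E_kD_k^2+m,
\]
that is, $\E_kD_k^2\le2w\,\E_kD_k+2m$. Using $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we get, for $0\le s\le1/(2w)$,
\[
\log\E_ke^{-sD_k}\le-s\,\E_kD_k+s^2(w\,\E_kD_k+m)\le-\tfrac s2\,\E_kD_k+s^2m .
\]
Successive conditioning gives $\log\E e^{s(H(\ba)/2-\Delta)}\le s^2\bar n$. Take $s=4\lambda$. By the Cauchy--Schwarz inequality,
\[
\log\E e^{\lambda H(\ba)}\le\tfrac12\log\E e^{2\lambda H(\ba)-4\lambda\Delta}+\tfrac12\log\E e^{4\lambda\Delta}\le8\lambda^2\bar n+4\lambda\mu+64\lambda^2\bar n .
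\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:comb}]
Set $\bl_t=\bm0$ for $n<t\le\bar n$. Starting from the origin, add the vectors
\[
\bX_1,\ \bl_1,\dots,\bl_m,\quad\bX_2,\ \bl_{m+1},\dots,\bl_{2m},\quad\dots,\quad\bX_K,\ \bl_{\bar n-m+1},\dots,\bl_{\bar n}
\]
one at a time. Let $Q_k$ be the number of additions in the $k$th group that change the leader, and let $Q=\sum_kQ_k$. The action $\bV_t$ is the leader just before $\bl_t$ is added, so $C_n\le Q$.

Extend $t\mapsto\bL_t$ to real $t$ by linear interpolation. For $\theta\in[0,1]$, define $\ba^\theta$ by $\ba^\theta_k=\bL_{(k-1+\theta)m}$. Adding $\bx$ to $\by$ changes $\min_{\bu}\bu^\top\by$ by at least $\bv(\by+\bx)^\top\bx$. Summing over all additions, with $\bu^*=\bv(\bL_n)$, gives
\[
\sum_{t=1}^n\bv\left(\bL_t+\bZ_{\lceil t/m\rceil}\right)^\top\bl_t-G(\ba^0)\le\bu^{*\top}(\bL_n+\bZ_K).
\]
The $t$th summand equals $\bV_t^\top\bl_t$ unless adding $\bl_t$ changes the leader, in which case the two differ by at most $m$. Thus
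\begin{equation}\label{eq:combreg}
R_n\le mQ+G(\ba^0)+\bu^{*\top}\bZ_K,\qquad\text{where}\quad G(\ba^0)+\bu^{*\top}\bZ_K\preceq(2m\mu,4m\sqrt{\bar n})
\end{equation}
by Lemma~\ref{lem:gauss} and (P2). It remains to bound $Q$.

Given the earlier steps, apply \eqref{eq:noise} to the addition of $\bX_k$ and \eqref{eq:loss} to each of the $m$ losses that follow it. This gives
\[
\E_kQ_k\le\frac3m\,h(\ba_k^0+\bZ_{k-1})+\frac1m\int_0^1h(\ba_k^\theta+\bZ_{k-1})\,d\theta .
\]
Let $\nu$ be the probability measure on $[0,1]$ with mass $3/4$ at zero and the rest spread uniformly. Then
\[
\bar Q:=\sum_{k=1}^K\E_kQ_k\le4\int H(\ba^\theta)\,\nu(d\theta).
\]
Lemma~\ref{lem:gauss} gives $\E Q\le8\mu$, which with \eqref{eq:combreg} proves the bounds in expectation.

Let $\rho=\max\{4m,128w\}$ and $0<\lambda\le1/\rho$. We have $0\le Q_k\le2m$, and $e^z\le1+2z$ on $[0,1]$. So $\E_ke^{2\lambda Q_k}\le e^{4\lambda\E_kQ_k}$, and therefore $\E e^{2\lambda Q-4\lambda\bar Q}\le1$. By the Cauchy--Schwarz inequality, Jensen's inequality and Lemma~\ref{lem:gauss},
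\[
\log\E e^{\lambda Q}\le\tfrac12\log\E e^{4\lambda\bar Q}\le\tfrac12\log\int\E e^{16\lambda H(\ba^\theta)}\,\nu(d\theta)\le32\lambda\mu+96^2\lambda^2\bar n .
\]
Put $x=\log(2/\delta)$ and $\lambda=\min\{1/\rho,\sqrt{x/\bar n}/96\}$. Chernoff's bound shows that, with probability at least $1-\delta/2$,
\[
Q\le32\mu+192\sqrt{\bar nx}+\rho x .
\]
Apply (P1) at level $\delta/2$ to the remaining terms of \eqref{eq:combreg}. Since $x\le\log(N/\delta)$, a union bound completes the proof.
\end{IEEEproof}

\appendix

We prove the lower bounds of Theorem~\ref{th:minimax}. Coin-flip losses are the classical hard instance \cite{CL06}. Holding them constant on blocks is the usual way to account for switches \cite{GVW10,AT18}, and \cite{AT18} also shows that sub-Gaussian tails cannot be improved. Our task is only to track $N$ and $\delta$ together.

\begin{lemma}\label{lem:lower}
Let $K\ge1$, $N\ge2$, $0<\delta\le1/16$ and $\Lambda=\log(N/\delta)$. For every forecaster there is a $\{0,1\}$-valued loss sequence of length $K$ with
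\[
\PP{R_K\ge\tfrac1{20}\min\{K,\sqrt{K\Lambda}\}}>\delta .
\]
\end{lemma}

\begin{IEEEproof}
A sum $U$ of $j$ independent fair signs has $\E U^2=j$ and $\E U^4\le3j^2$. The Paley--Zygmund inequality gives $\PP{U^2\ge j/4}\ge3/16$, so $\PP{U\ge\sqrt j/2}\ge p:=3/32$. Let
\[
r=\min\bigl\{K,\max\{1,\lfloor\Lambda/6\rfloor\}\bigr\},\qquad\tau=\sqrt{rK/32}.
\]
Since $r\ge\min\{K,\Lambda/12\}$, we have $\tau\ge\frac1{20}\min\{K,\sqrt{K\Lambda}\}$. Splitting $K$ signs into $r$ groups, each of size at least $K/(2r)$, shows that
\begin{equation}\label{eq:binom}
\PP{\mathrm{Bin}(K,\tfrac12)-K/2\ge\tau}\ge p^r .
\end{equation}

Arrange the actions in $\lfloor N/2\rfloor$ pairs. Independently for each round and each pair, a fair coin gives loss $1$ to one member and loss $0$ to the other. If $N$ is odd, the unpaired action copies the first action. The forecaster's total loss $\widehat L$ is $\mathrm{Bin}(K,\frac12)$. The total losses $U_j$ of the first members of the pairs are independent $\mathrm{Bin}(K,\frac12)$ variables, and
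\[
R_K=(\widehat L-K/2)+\max_j|U_j-K/2| .
\]

Note that $p>\frac32e^{-3}$ and $p>\frac1{16}$. If $r=1$ or $3r\le\log(1/\delta)$, then \eqref{eq:binom} applied to $\widehat L$ gives $\PP{R_K\ge\tau}\ge p^r>\delta$. Otherwise $6r\le\Lambda$ and $3r>\log(1/\delta)$, so $3r<\log N$ and $2\lfloor N/2\rfloor p^r\ge1$. Then
\[
\PP{\max_j|U_j-K/2|<\tau}\le(1-2p^r)^{\lfloor N/2\rfloor}\le1/e .
\]
Since $\mathbb{P}[\widehat L\ge K/2]\ge1/2$, we get $\PP{R_K\ge\tau}\ge1/2-1/e>\delta$. In both cases, averaging shows that some fixed loss sequence has the same property.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bounds in Theorem~\ref{th:minimax}]
Fix a forecaster and an integer $1\le b\le n$, and let $K=\lfloor n/b\rfloor\ge n/(2b)$. Expand a binary loss sequence of length $K$ by repeating each loss vector $b$ times and padding with zeros to length $n$. The actions played at the starts of the blocks define a forecaster for the $K$-round game. Call its regret $R'$.

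In a block with no internal switch, the forecaster pays $b$ times its loss in the block's first round. In any other block it pays at most $b-1$ less than that. Hence $R_n\ge bR'-(b-1)C_n$. Put $\alpha=1/40$. By Lemma~\ref{lem:lower}, for some loss sequence, with probability greater than $\delta$,
\begin{equation}\label{eq:lowb}
R_n+(b-1)C_n\ge\alpha\min\left\{n,\sqrt{bn\Lambda}\right\}.
\end{equation}
Given a real $x>0$, take $b=\min\{\lceil x\rceil,n\}$. Since $b-1\le x$ and $\Lambda\ge1$, \eqref{eq:lowb} implies
\begin{equation}\label{eq:lowx}
R_n+xC_n\ge\alpha\min\left\{n,\sqrt{xn\Lambda}\right\}.
\end{equation}
The choice $x=c$ gives the lower bound on $V_{\rm cost}$.

Now suppose that $C_n\le B$ on every run. Taking $b=1$ in \eqref{eq:lowb} gives $V_{\rm budget}\ge\alpha\min\{n,\sqrt{n\Lambda}\}$. Next take
\[
x=\min\left\{\frac{\alpha^2n\Lambda}{4B^2},\ \frac{\alpha n}{2B}\right\}.
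\]
The right side of \eqref{eq:lowx} is then at least $2xB$, so
\[
V_{\rm budget}\ge xB=\min\left\{\frac{\alpha^2n\Lambda}{4B},\ \frac{\alpha n}2\right\}.
\]
The larger of these two lower bounds has the order claimed.
\end{IEEEproof}

\end{document}
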